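\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,mathtools,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{standassumption}{Standing Assumption}
\newtheorem{remark}{Remark}

\title{Robust Action Clusters as Invariant Boxes:\\ A Simpler Proof of the Cohesion Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit an opinion model with fixed row-stochastic weights, no self-loops, inertias in $(0,1)$, and individual threshold rules on a common finite action set. Munif, Couthures, Varma, Lasaulce, and Mor\u{a}rescu proved that a group keeps a common action from every compatible state exactly when each member gives the group at least an explicit weight. Their proof combines a convexity argument for sufficiency with two counterexample constructions for necessity. We replace all three by one computation, the image of an interval under an affine map. It shows that a product of intervals is forward invariant if and only if its closure contains the social inputs it generates. The full criterion follows, without the original self-consistency assumption. We also give a short proof of their sufficient condition for the action of such a group to spread.
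\end{abstract}

\section{Introduction}
\label{sec:intro}

What a person does is easier to observe than what that person thinks. Continuous-opinion discrete-action (CODA) models build on this fact: opinions vary continuously, but neighbors see only the actions they produce~\cite{martins,chowdhury}. In the version studied by Munif \emph{et al.}~\cite{munif}, every agent converts its opinion into one of finitely many actions using thresholds of its own.

Which groups can hold on to an action against any behavior of the other agents? The main theorem of that paper~\cite[Theorem~1]{munif} answers with one inequality per member. Its proof, the only one we know, is already short and elementary, but it follows individual opinions and therefore branches. One argument shows that the inequalities suffice. A second constructs an opinion that escapes downward when they fail, and a third constructs one that escapes upward. The last two differ because action intervals are half-open. If we follow a whole interval of opinions at once, these distinctions disappear.

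\textit{Related work.} The model, the definitions, and the statements of Theorem~\ref{thm:main} and Proposition~\ref{prop:cascade} come from~\cite{munif}. The criterion is a form of the cohesion of Morris~\cite{morris}, and its majority version was shown to be sufficient in a binary CODA model in~\cite{chowdhury}. Convexity also yields sufficient conditions for confining a group under other nonlinear signals~\cite{couthures}.

The ideas we use are classical. Disturbance invariance for linear systems is expressed as a set inclusion in~\cite{kolmanovsky}, and invariant boxes are studied in~\cite{abate}. For monotone systems, it is standard to bound the image of a box by the images of two corners; see~\cite[Proposition~1]{heinlein}. In piecewise affine gene networks, the exits from a threshold box are read off from the position of a focal point~\cite{glass,farcot}, whose role is played here by the social input. Discrete-time networks of this kind appear in~\cite{coutinho}. We claim no novelty for these principles.

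Our contribution is to use them to simplify the proof of \cite[Theorem~1]{munif}. Under the assumptions of Section~\ref{sec:model}, one interval computation characterizes the invariant boxes, and the theorem follows by a chain of equivalences. No escaping opinion is constructed, no small parameter is chosen, and open and closed endpoints are handled together. The proof invokes no result from the literature.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:general} and~\ref{sec:clusters} contain the entire proof of the theorem. Section~\ref{sec:adoption} is a supplement on propagation.

\textit{Notation.} Bold letters stand for vectors and matrices, and $\overline{\mathcal C}$ is the closure of a set $\mathcal C$. The \emph{brackets} of an interval record which of its two endpoints it contains.

\section{Model}
\label{sec:model}

The agents form the set $\mathcal V\coloneqq\{1,\dots,N\}$, and $W_{ij}$ is the weight that agent $i$ gives to agent $j$. The weight it gives to a group $\mathcal R\subseteq\mathcal V$ is $w_i(\mathcal R)\coloneqq\sum_{j\in\mathcal R}W_{ij}$.

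\begin{standassumption}
The weights are constant in time, and $W_{ij}\geq0$, $W_{ii}=0$, and $w_i(\mathcal V)=1$ for all $i,j\in\mathcal V$.
\end{standassumption}

\subsection{Private Opinions and Public Actions}

Agent $i$ has an opinion $x_i\in[-1,1]$, so states belong to $\mathcal X\coloneqq[-1,1]^N$. The available actions are $\mathcal A\coloneqq\{a_1<\dots<a_L\}\subset[-1,1]$, where $L\geq2$.

\begin{definition}[Action rule]
Agent $i$ is assigned thresholds $-1<\theta_{i,1}<\dots<\theta_{i,L-1}<1$. Put $\theta_{i,0}\coloneqq-\infty$ and $\theta_{i,L}\coloneqq+\infty$. For $a=a_\ell$, write $\underline\theta_i(a)\coloneqq\theta_{i,\ell-1}$ and $\overline\theta_i(a)\coloneqq\theta_{i,\ell}$. The \emph{action rule} $q_i$ takes the value $a$ on the \emph{action interval}
\[
\mathcal I_i(a)\coloneqq\{x\in\mathbb R:\underline\theta_i(a)\leq x<\overline\theta_i(a)\}.
\]
\end{definition}

The rules in~\cite{munif} are also assumed to be self-consistent, meaning that $q_i(a)=a$ for all $i$ and $a$. We will not need this.

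\subsection{Opinion Dynamics}

Each agent has an \emph{inertia} $\alpha_i\in(0,1)$. The state evolves by $\bm x(t+1)=\bm f(\bm x(t))$, where
\begin{equation}
\label{eq:dynamics}
\begin{aligned}
f_i(\bm x)&\coloneqq\alpha_ix_i+(1-\alpha_i)u_i(\bm x),\\
u_i(\bm x)&\coloneqq\textstyle\sum_{j\in\mathcal V}W_{ij}\,q_j(x_j).
\end{aligned}
\end{equation}
The \emph{social input} $u_i(\bm x)$ is an average of actions, so the input vector $\bm u(\bm x)$ always belongs to $\mathcal X$.

\section{Invariant Boxes of the Opinion Dynamics}
\label{sec:general}

A \emph{box} is a product of $N$ nonempty subintervals of $[-1,1]$, with arbitrary brackets. Whether a box is invariant can be read from the inputs alone.

\begin{lemma}[Invariant boxes]
\label{lem:box}
For every box $\mathcal B=\mathcal J_1\times\dots\times\mathcal J_N$,
\[
\bm f(\mathcal B)\subseteq\mathcal B\iff\bm u(\mathcal B)\subseteq\overline{\mathcal B}.
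\]
\end{lemma}

\begin{proof}
Fix $\bm x\in\mathcal B$ and $i\in\mathcal V$, and let $c\leq d$ be the endpoints of $\mathcal J_i$. Let $x_i$ run through $\mathcal J_i$ with the other opinions fixed. Since $W_{ii}=0$, the input stays at $v\coloneqq u_i(\bm x)$. Thus $f_i$ is a strictly increasing affine function of $x_i$, and it runs through the interval with endpoints
\[
c+(1-\alpha_i)(v-c),\qquad d-(1-\alpha_i)(d-v).
\]
This interval has the same brackets as $\mathcal J_i$, so it lies in $\mathcal J_i$ if and only if $c\leq v\leq d$. Requiring this for all $\bm x$ and $i$ gives the claim.
\end{proof}

In particular, the choice $\mathcal B=\mathcal X$ shows that trajectories stay in the state space.

\section{Robust Action Clusters}
\label{sec:clusters}

We now apply Lemma~\ref{lem:box} to the states in which a given group agrees on an action. For $a\in\mathcal A$ and $\emptyset\neq\mathcal R\subseteq\mathcal V$, put
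\[
\mathcal X_a(\mathcal R)\coloneqq\{\bm x\in\mathcal X: x_i\in\mathcal I_i(a)\text{ for all }i\in\mathcal R\}.
\]

\begin{definition}[Robust action cluster]
The group $\mathcal R$ is a \emph{robust action cluster for $a$}, or $(\mathcal R,a)$ is \emph{robust}, when $\bm f$ maps $\mathcal X_a(\mathcal R)$ into itself. Agents not in $\mathcal R$ are called \emph{outsiders}.
\end{definition}

\begin{definition}[Input interval and influence threshold]
The \emph{input interval} of agent $i$ is
\[
\mathcal U_i(\mathcal R,a)\coloneqq\bigl[a_1+(a-a_1)w,\ a_L-(a_L-a)w\bigr],
\]
where $w=w_i(\mathcal R)$. Its \emph{influence threshold} $\kappa_i(a)$ is the larger of
\[
\kappa_i^-(a)\coloneqq\frac{\underline\theta_i(a)-a_1}{a-a_1}
\quad\text{and}\quad
\kappa_i^+(a)\coloneqq\frac{a_L-\overline\theta_i(a)}{a_L-a},
\]
where $\kappa_i^-(a_1)$ and $\kappa_i^+(a_L)$ are read as $0$.
\end{definition}

\begin{theorem}[{Action preservation~\cite[Theorem~1]{munif}}]
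\label{thm:main}
In the model of Section~\ref{sec:model}, the following are equivalent for every $a\in\mathcal A$ and every nonempty $\mathcal R\subseteq\mathcal V$:
\begin{enumerate}
\item[(i)] $(\mathcal R,a)$ is robust;
\item[(ii)] $\mathcal U_i(\mathcal R,a)\subseteq\overline{\mathcal I}_i(a)$ for all $i\in\mathcal R$;
\item[(iii)] $w_i(\mathcal R)\geq\kappa_i(a)$ for all $i\in\mathcal R$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\mathcal B\coloneqq\mathcal X_a(\mathcal R)$ is a box. Since finite thresholds lie in $(-1,1)$, its closure is obtained by replacing each $\mathcal I_i(a)$ with $\overline{\mathcal I}_i(a)$. Inputs always lie in $\mathcal X$, so by Lemma~\ref{lem:box}, (i) holds if and only if $u_i(\mathcal B)\subseteq\overline{\mathcal I}_i(a)$ for all $i\in\mathcal R$.

On $\mathcal B$, the input $u_i$ is smallest when all outsiders have opinion $-1$, hence action $a_1$, and largest when they all have opinion $1$, hence action $a_L$. These two values are the endpoints of $\mathcal U_i(\mathcal R,a)$. So (i) is equivalent to (ii), that is, to
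\begin{equation}
\label{eq:two}
\begin{aligned}
(a-a_1)\,w_i(\mathcal R)&\geq\underline\theta_i(a)-a_1,\\
(a_L-a)\,w_i(\mathcal R)&\geq a_L-\overline\theta_i(a)
\end{aligned}
\end{equation}
for all $i\in\mathcal R$. Dividing by the coefficients of $w_i(\mathcal R)$ turns \eqref{eq:two} into (iii). When a coefficient vanishes, its inequality reads $0\geq-\infty$ and its counterpart reads $w_i(\mathcal R)\geq0$, and both are true.
\end{proof}

\begin{remark}[Comparison with the original proof]
The extreme inputs and the passage between (ii) and (iii) are as in~\cite{munif}; they unpack the definitions of $\mathcal U_i$ and $\kappa_i$. The saving is in the part that involves the dynamics. There,~\cite{munif} uses convexity together with a strict inequality at the upper threshold, then a counterexample at $x_i=\underline\theta_i(a)$, and then another at $x_i=\overline\theta_i(a)-\varepsilon$ for small $\varepsilon$. The invariance of $\mathcal X$ is a separate lemma. The single display in the proof of Lemma~\ref{lem:box} does the work of all four steps.
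\end{remark}

\begin{remark}[Ties]
The proof never uses which endpoints belong to $\mathcal I_i(a)$. It therefore applies unchanged if each agent assigns each of its thresholds, once and for all, to either of the two adjacent actions.
\end{remark}

\section{Guaranteed Adoption}
\label{sec:adoption}

The propagation results \cite[Lemma~3 and Proposition~1]{munif} can also be proved together, without tracking an adoption time for each stage. We use the familiar least-fixed-point argument: the set of adopters is closed under the cascade step, so it contains the whole cascade.

\begin{definition}[Cascade]
The \emph{cascade} from $\mathcal R_0$ is the sequence $\mathcal R_{k+1}\coloneqq\Phi_a(\mathcal R_k)$, where
\[
\Phi_a(\mathcal R)\coloneqq\mathcal R\cup\{i\in\mathcal V:w_i(\mathcal R)>\kappa_i(a)\}.
\]
Its union is denoted by $\operatorname{cl}_a(\mathcal R_0)$.
\end{definition}

\begin{proposition}[Cascade propagation~\cite{munif}]
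\label{prop:cascade}
In the model of Section~\ref{sec:model}, let $(\mathcal R_0,a)$ be robust. Then every $(\mathcal R_k,a)$ is robust. Moreover, there is a time $T$ such that, on every trajectory starting in $\mathcal X_a(\mathcal R_0)$, all agents of $\operatorname{cl}_a(\mathcal R_0)$ take action $a$ for all $t\geq T$.
\end{proposition}

\begin{proof}
If $(\mathcal R,a)$ is robust, every $i\in\Phi_a(\mathcal R)$ has $w_i(\Phi_a(\mathcal R))\geq w_i(\mathcal R)\geq\kappa_i(a)$. The first claim thus follows from Theorem~\ref{thm:main}.

Let $\mathcal S$ consist of the agents that take action $a$ from some time on, uniformly over trajectories starting in $\mathcal X_a(\mathcal R_0)$. Then $\mathcal R_0\subseteq\mathcal S$, and one time $T$ serves all members of the finite set $\mathcal S$.

Suppose $w_i(\mathcal S)>\kappa_i(a)$. Both inequalities~\eqref{eq:two} are then strict for $\mathcal S$, so the compact interval $\mathcal U\coloneqq\mathcal U_i(\mathcal S,a)$ lies in the interior of $\mathcal I_i(a)$. For $t\geq T$ the input of $i$ lies in $\mathcal U$, so by~\eqref{eq:dynamics} each update multiplies the distance from $x_i$ to $\mathcal U$ by at most $\alpha_i$. This distance is therefore at most $2\alpha_i^{t-T}$, and $i\in\mathcal S$. Hence $\Phi_a(\mathcal S)=\mathcal S$. Since $\Phi_a$ preserves inclusion, every $\mathcal R_k$ lies in $\mathcal S$.
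\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With its input held fixed, an agent's update shrinks an interval of opinions toward that input. The shrunken interval stays inside the original exactly when the input lies in the closure of the original. In the model of Section~\ref{sec:model}, this one fact gives both directions of the cohesion criterion of~\cite{munif}. It also explains why the criterion involves closed intervals and depends on neither the inertias nor the tie convention.

\end{document}
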